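\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}
\title{On Altruism, Spite, and Trade in Bilateral Oligopolies with Interior Endowments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Lombardi and Tonin (2018) ask whether altruism and spite can still prevent trade in the Shapley-Shubik mechanism when agents own both commodities. This paper answers the question for pure equilibria, allowing agents to buy and sell simultaneously. Suppose that the weights put on others are below one in absolute value, that a no-gift condition holds, and that the targets of spite have relative curvature bounds in the two commodities which sum to at most two. Then any internal gains from trade, however small, yield a trade equilibrium, and its volume obeys a lower bound that is attained in examples. None of the three numerical thresholds can be raised. Moreover, for \textit{every} interior endowment profile with at least six agents, there are utilities with gains from trade for which a single altruistic agent, or a single spiteful one, eliminates all trade equilibria.\\

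\noindent\textit{JEL classification:} C72, D43, D51, D64.

\noindent\textit{Keywords:} Bilateral oligopoly, interior endowments, wash sales, altruism, spite.
\end{abstract}

\section{Introduction}
A trader who moves the price changes what everybody else consumes. If he cares about the others, this may be a reason to stay out of the market. Perfect competition removes the effect (Dubey and Shubik, 1985; Dufwenberg et al, 2011), but Lombardi and Tonin (2018) show that it can close an imperfectly competitive market altogether.

They work with the bilateral oligopolies of Gabszewicz and Michel (1997), in which each agent owns one of two commodities and trades through the mechanism of Shapley and Shubik (1977). Each agent maximizes his internal utility plus a weighted sum of the internal utilities of the others. Their existence theorem concerns altruism toward the opposite side of the market. For the other three kinds of concern they give examples without trade. Two of these fail at the first-order conditions and the third fails through non-concavity.\footnote{We follow the numbering of the arXiv version of their paper.} They leave open whether such results survive when endowments are interior.

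With independent preferences, the role of interior endowments is well understood. If agents must either buy or sell, autarky may be the only equilibrium despite gains from trade (Dickson and Hartley, 2011). If they may do both, as in Dubey and Shubik (1978), offsetting orders, called wash sales, thicken the market and sustain equilibria with trade (Peck et al, 1992). We borrow this use of wash sales. With concerns for others, however, it creates a new difficulty: an agent who makes wash sales can profit from a price movement in either direction, so the payoffs of those who care about him need not be quasi-concave. Wash sales also make negative results harder to obtain, since they generate a continuum of candidate equilibria.

Our first result is a lower bound on trade (Theorem 1). It allows any pattern of altruism and spite, subject to three conditions. The weights are below one in absolute value. No agent strictly prefers to hand his commodities to another, and each agent faces somebody who is uniformly unwilling to do so. Finally, the relative curvatures of the targets of spite are bounded by numbers $R_x$ and $R_y$ with $R_x+R_y\le2$. Then, in some equilibrium, the volume of trade is at least an explicit function of the gains from trade that remain unexploited. No Inada condition is needed, and two agents are enough. In particular, the two first-order examples of Lombardi and Tonin disappear as soon as every agent has an arbitrarily small amount of the commodity that he lacked.

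We then show how far this theorem can be improved. The bound on the volume is attained, and trade can fail when the weights reach one in absolute value (Example 1). In a linear economy with one altruist, trade stops exactly when he becomes willing to make gifts (Example 2). Trade can also fail for every pair with $R_x+R_y>2$ (Theorem 3).

These failures are not a matter of being close to corner endowments. Given any interior endowments for six or more agents, we construct an economy in which one altruistic agent prevents trade, and another in which one spiteful agent does (Theorems 2 and 3). Lastly, with smooth utilities and weights below one in absolute value, spite alone can prevent trade among four agents, but never among two or three (Theorem 4 and Example 3).

The model is set out in Section 2 and the lower bound in Section 3. Sections 4 and 5 treat altruism and spite, and Section 6 concludes. The theorems are proved in the appendix.

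\section{Mathematical model}
There are two commodities, $x$ and $y$, and a set of agents $I=\{1,\dots,n\}$. Agent $i$ owns $w_i=(x_i^0,y_i^0)$, and the aggregate endowment is $(\bar x,\bar y)$. An allocation $(x,y)$ is a list of non-negative bundles that sum to $(\bar x,\bar y)$. It is interior if all its entries are positive. Agent $i$ maximizes
\[
V_i(x,y)=u_i(x_i,y_i)+\sum_{j\ne i}\gamma_i^j u_j(x_j,y_j).
\]
He is altruistic toward $j$ if $\gamma_i^j>0$. If $\gamma_i^j<0$, he is spiteful toward $j$, and $j$ is a \textit{target of spite}. He has independent preferences if all his weights are zero. Weights that we do not mention are zero.

\begin{assumption}
There are at least two agents, and $x_i^0>0$ and $y_i^0>0$ for each $i\in I$.
\end{assumption}

\begin{assumption}
Each $u_i$ is continuous and concave on $\mathbb R^2_+$, and has continuous and positive partial derivatives on $\mathbb R^2_{++}$.
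\end{assumption}

\begin{assumption}
$\bar\gamma=\max_{i\ne j}|\gamma_i^j|<1$.
\end{assumption}

At a given allocation we write
\[
\alpha_i=\frac{\partial u_i}{\partial x_i},\qquad \beta_i=\frac{\partial u_i}{\partial y_i},\qquad
\alpha_i^j=\alpha_i-\gamma_i^j\alpha_j,\qquad \beta_i^j=\beta_i-\gamma_i^j\beta_j .
\]
Thus $\alpha_i^j$ and $\beta_i^j$ are the values to $i$ of a marginal unit taken from $j$. There are (internal) \textit{gains from trade} if the ratios $\alpha_i/\beta_i$ are not all equal at $w$.

Agent $i$ places an order $(a_i,b_i)\in S_i=[0,x_i^0]\times[0,y_i^0]$. Let $A=\sum_i a_i$ and $B=\sum_i b_i$, and let $A_{-i}$ and $B_{-i}$ be the sums without $i$. The market is \textit{open} if $A>0$ and $B>0$. In that case the price is $p=B/A$ and
\begin{equation}\label{rule}
(x_i,y_i)=\left(x_i^0-a_i+\frac{b_i}{p},\ y_i^0-b_i+pa_i\right).
\end{equation}
Otherwise the allocation is $w$. With corner endowments, this is the game of Lombardi and Tonin (2018).

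\begin{definition}
An equilibrium is a pure-strategy Nash equilibrium of this game. It is a trade equilibrium if its allocation differs from $w$.
\end{definition}

Fix the orders of the agents other than $i$. While the market is open, $i$ affects their bundles only through $p$, and he consumes what they do not. His payoff is therefore a function $v_i(p)$ of the price alone. With the market shares $\sigma_j=a_j/A$ and $\tau_j=b_j/B$, differentiating (\ref{rule}) gives
\begin{equation}\label{h}
p\,v_i'(p)=A\,h_i,\qquad\text{where}\quad h_i=\sum_{j\ne i}\left(\tau_j\alpha_i^j-p\,\sigma_j\beta_i^j\right).
\end{equation}
Call $i$ a \textit{full seller} if his order is $(x_i^0,0)$ and a \textit{full buyer} if it is $(0,y_i^0)$. He can lower the price slightly unless he is a full seller, and raise it slightly unless he is a full buyer. Hence, at an equilibrium with an open market,
\begin{equation}\label{foc}
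h_i<0\ \Rightarrow\ i\text{ is a full seller},\qquad h_i>0\ \Rightarrow\ i\text{ is a full buyer}.
\end{equation}
We use (\ref{foc}) only at interior allocations, or for utilities that are continuously differentiable up to the boundary.

\section{Volume of trade}
The lower bound needs one restriction on altruism and one on spite.

\begin{assumption}[no gifts]
There are numbers $\nu_i^j\in[0,1]$, with $\min_{i\ne j}\nu_i^j<1$ for each $j$, such that $\gamma_i^j\alpha_j\le\nu_i^j\alpha_i$ and $\gamma_i^j\beta_j\le\nu_i^j\beta_i$ for all $i\ne j$ at every interior allocation.
\end{assumption}

This is a version of the no-transfer inequality of Bourl\`es et al (2017). It holds automatically if nobody is altruistic.

Given $R_x,R_y\ge0$, we say that $u$ has \textit{curvature at most} $(R_x,R_y)$ if it is twice continuously differentiable on $\mathbb R^2_{++}$ and satisfies there
\[
x|u_{xx}|+y|u_{xy}|\le R_x u_x,\qquad y|u_{yy}|+x|u_{xy}|\le R_y u_y .
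\]
For an additively separable utility, these are bounds on relative risk aversion in the two commodities.

\begin{assumption}
There are $R_x,R_y\ge0$ with $R_x+R_y\le2$ such that the internal utility of every target of spite has curvature at most $(R_x,R_y)$.
\end{assumption}

We measure the volume of trade by the largest proportional change in a holding, and the gains from trade at an interior allocation by the distance from a common marginal rate of substitution:
\[
T=\max_{i}\max\left\{\left|\frac{x_i}{x_i^0}-1\right|,\left|\frac{y_i}{y_i^0}-1\right|\right\},\qquad
D=\inf_{p>0}\frac{\max_i|\alpha_i-p\beta_i|}{\max_i(\alpha_i+p\beta_i)} .
\]
An allocation with $T<1$ is interior. The ratio defining $D$ tends to one as $p\to0$ and as $p\to\infty$. So $D=0$ if and only if all the ratios $\alpha_i/\beta_i$ are equal.

\begin{theorem}
Under Assumptions 1-5, there is an equilibrium at whose allocation either $T\ge1$ or
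\begin{equation}\label{bound}
T\ge\frac{2\kappa}{1+\kappa},\qquad\text{where}\quad\kappa=\frac{1-\bar\gamma}{1+\bar\gamma}\,D .
\end{equation}
In particular, a trade equilibrium exists whenever there are gains from trade.
\end{theorem}

Here $D$ is evaluated at the equilibrium, so trade can be small only if few gains remain. With linear utilities $D$ is a constant, and (\ref{bound}) bounds the volume in terms of the primitives.

The economic reason is as follows. In the equilibrium that we construct, everybody sends all of at least one commodity to the market. If net trades are small, an agent who buys one more unit displaces the others in proportion to their market shares. His concern for them is then an average of their marginal gains from buying, each discounted by a weight. This cannot offset the motive of the agent whose own marginal gain is largest in absolute value.

Consider the first two examples of Lombardi and Tonin (2018). In both, $u_1=\frac23x+y$ and $u_3=u_4=\sqrt x+y$. In the first, $u_2=\frac23x+2y$ and $\gamma_1^2=\frac12$. In the second, $u_2=u_1$ and $\gamma_i^j=-\frac12$ for $i\in\{1,2\}$ and $j\in\{3,4\}$. Neither has trade at their corner endowments. Both satisfy Assumptions 2-5, with $(R_x,R_y)=(\frac12,0)$, and comparing marginal rates of substitution gives the following.

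\begin{corollary}
The first economy has a trade equilibrium for every interior endowment profile. The second has one for every interior endowment profile with $(x_3^0,x_4^0)\ne(\frac9{16},\frac9{16})$.
\end{corollary}

The next example shows that (\ref{bound}) is exact for $\kappa\le\frac13$, and that Assumption 3 cannot be weakened to $\bar\gamma\le1$.

\begin{example}
Let $n=2$, $r>1$, $k\in[0,1]$, and
\[
u_1=x+ry,\qquad u_2=rx+y,\qquad \gamma_1^2=\gamma_2^1=-k,\qquad w_1=w_2=(1,1).
\]
If $\kappa\le\frac13$, every equilibrium has $T\le2\kappa/(1+\kappa)$. For $k=1$ there is no trade equilibrium.
\end{example}

The infimum defining $D$ is attained at $p=1$, so $D=(r-1)/(r+1)$. Put
\[
\lambda=\frac{r+k}{1+kr}=\frac{1+\kappa}{1-\kappa}\in[1,2].
\]
Consider a trade equilibrium. Up to positive factors, $h_1$ is $\tau_2-p\lambda\sigma_2$ and $h_2$ is $\lambda\tau_1-p\sigma_1$. If one agent were a full seller, (\ref{foc}) would make the other one a full seller too, and the market would be closed. The same holds for full buyers. Hence $h_1=h_2=0$, and the net sale of $x$ by agent 1 is
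\[
z=a_1\left(1-\frac p\lambda\right)=\frac{b_2}{p}\left(1-\frac1{p\lambda}\right).
\]
The two brackets cannot both be negative, so $z>0$ and $T=\max\{z,pz\}$. Use the first expression if $p\ge1$ and the second if $p\le1$. This gives
\[
T\le\max_{t\ge1}\ t\left(1-\frac t\lambda\right)=1-\frac1\lambda=\frac{2\kappa}{1+\kappa}.
\]
For $k=1$ the right-hand side is zero.

\section{Altruistic agents}
We first show that the upper bound $1$ on the numbers $\nu_i^j$ in Assumption 4 cannot be replaced by any larger number.

\begin{example}
Six agents each own $(1,1)$. Let $\gamma_1^j=\gamma\in(-1,1)$ for all $j\ne1$, and
\[
u_1=x+y,\quad u_2=u_4=\frac{x}{20}+2y,\quad u_3=u_5=2x+\frac y{20},\quad u_6=2x+2y .
\]
A trade equilibrium exists if and only if $\gamma\le\frac12$.
\end{example}

For $\gamma\le\frac12$, Theorem 1 applies. Let $\gamma>\frac12$ and consider an equilibrium with an open market. By Lemma 4 in the appendix, agents 2 and 4 are full sellers and agents 3 and 5 are full buyers. It follows from (\ref{rule}) that
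\[
v_1(p)=\text{const}+(2\gamma-1)\left(A_{-1}p+\frac{B_{-1}}{p}\right).
\]
This is strictly convex, so agent 1 is a full seller or a full buyer. By symmetry we may assume the former. Agent 6 then maximizes $-3p-2/p$ over $[\frac12,1]$, so $p=\sqrt{2/3}>\frac34$. Since $A_{-1}\le3$, we have $B_{-1}=p(A_{-1}+1)>A_{-1}$. By becoming a full buyer, agent 1 obtains the price $p'=(B_{-1}+1)/A_{-1}>p$ and gains
\[
(2\gamma-1)(p'-p)A_{-1}\left(1-\frac{A_{-1}+1}{B_{-1}+1}\right)>0 .
\]
This is a contradiction.

Agent 1 wants to lose wealth to the others, so he trades as much as possible on unfavorable terms. Agent 6 leans against him. Once agent 6 has done so, agent 1 can lose more by changing sides. Wash sales by agent 6 dampen the effect of this change, but not by enough. The same chase can be set up for any endowments.

\begin{theorem}
For every $n\ge6$ and every interior endowment profile, there is an economy with gains from trade that satisfies Assumptions 1-3 and has no trade equilibrium, in which all internal utilities are linear, agent 1 is altruistic toward two agents, and all other weights are zero.
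\end{theorem}

This economy also satisfies Assumption 5. Hence, with six or more agents, no restriction on interior endowments can replace Assumption 4.

\section{Spiteful agents}
Without altruism Assumption 4 holds. The next theorem shows that Assumption 5 is then indispensable, and that its constant is exact.

\begin{theorem}
Let $n\ge6$.
\begin{enumerate}
\item[(i)] For every interior endowment profile, there is an economy with gains from trade that satisfies Assumptions 1-4 and has no trade equilibrium, in which agent 1 is spiteful toward two agents and all other weights are zero.
\item[(ii)] For all $R_x,R_y\ge0$ with $R_x+R_y>2$, there is such an economy, for a suitable interior endowment profile, in which every internal utility has curvature at most $(R_x,R_y)$.
\end{enumerate}
\end{theorem}

To see where the constant comes from, think of a seller and a buyer with power utilities. The seller's marginal gain from a higher price is proportional to $p^{-R_y}$, and the buyer's marginal loss is proportional to $p^{R_x-2}$. When $R_x+R_y>2$, the first effect dominates at low prices and the second at high prices. An agent who dislikes both then prefers extreme prices.

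Curvature does not matter if orders are small and mostly offsetting. In very small groups an equilibrium of this kind can be found.

\begin{theorem}
Let $n\le3$ and let Assumptions 1-3 hold. Suppose that each $u_i$ is twice continuously differentiable near $w_i$, and that $\alpha_i^j>0$ and $\beta_i^j>0$ at $w$ for all $i\ne j$. If there are gains from trade, then a trade equilibrium exists.
\end{theorem}

The sign condition holds whenever nobody is altruistic. The theorem fails with four agents, even with a single negative weight and curvature just above the threshold. We use the same weights as the third example of Lombardi and Tonin (2018).

\begin{example}
Fix $\rho>2$ and put $P=4^\rho+2$. For $N\ge2$, let $\gamma_1^2=-\frac12$ and
\begin{align*}
u_1&=x+y, & w_1&=(N,1),\\
u_2&=x-\frac{(y+1/N)^{1-\rho}}{\rho-1}, & w_2&=(N,1/N),\\
u_3=u_4&=5Px+y, & w_3=w_4&=(1,1).
\end{align*}
Assumptions 1-4 hold, there are gains from trade, and $u_2$ has curvature at most $(0,\rho)$. For all large $N$ there is no trade equilibrium.
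\end{example}

Consider an equilibrium with an open market. We have $B\le4$ and $\beta_2\ge4^{-\rho}$. Also,
\[
h_1=1-\tau_1+\frac{\tau_2}2-p\left(1-\sigma_1+\frac{\sigma_2\beta_2}2\right),\qquad
h_2=1-\tau_2-p(1-\sigma_2)\beta_2 ,
\]
and $h_j=5P(1-\tau_j)-p(1-\sigma_j)$ for $j=3,4$.

First, $p\le P$. If agent 1 or 2 is a full seller, then $p\le4/N$. Otherwise $h_1,h_2\ge0$, and so $p\le p(1-\sigma_1)+p(1-\sigma_2)\le\frac32+4^\rho$. One of agents 3 and 4 has $\tau_j\le\frac12$, and he is a full buyer by (\ref{foc}). The other then has $1-\tau_j\ge\frac14$ and is a full buyer too. Thus $\sigma_1+\sigma_2=1$, $B\ge2$, and $\tau_1,\tau_2\le\frac12$.

Next, we bound $a_2$ independently of $N$. If $h_1$ or $h_2$ were positive, that agent would offer no $x$. The other one would then have $h_i>0$ too, and the market would be closed. Hence $h_1,h_2\le0$, which gives
\[
p\sigma_2\left(1+\frac{\beta_2}{2}\right)\ge\frac12,\qquad p\sigma_1\beta_2\ge\frac12 .
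\]
If $\sigma_2<\frac12$, then $a_2<N$, so $h_2=0$ and $p\beta_2\le2$. The first inequality then gives $\sigma_2\ge1/(2P+2)$, which therefore holds in every case. It follows that $y_2\ge\sigma_2B\ge1/(P+1)$ and $\beta_2\le(P+1)^\rho$. By the second inequality, $a_2\le B/p\le C$, where $C=8(P+1)^\rho$.

Now let agent 1 become a full seller. The price is then at most $4/N$, so $y_2$ falls from at least $1/(P+1)$ to at most $(4C+1)/N$. For large $N$, the non-linear term in $V_1$ rises by at least a fixed positive multiple of $N^{\rho-1}$, whereas the linear terms change by $O(N)$. Since $\rho>2$, the deviation is profitable.

\section{Concluding remarks}
Interior endowments restore trade in the two first-order examples of Lombardi and Tonin (2018), and in every economy with gains from trade that satisfies Assumptions 1-5. They do not restore it in general. A slight willingness to make gifts, or curvature slightly above two, can close the market.

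Two remarks are in order. The first concerns wash sales. Theorems 1 and 4 need them: if the rule $a_ib_i=0$ is imposed on two agents with independent preferences, the sole seller always gains by cutting his offer. Our non-existence results, however, also hold under that rule. Indeed, at a profile that obeys the rule and has an open market, every agent faces $(A_{-i},B_{-i})\ne(0,0)$. Any deviation with wash sales can then be netted out without changing its price or allocation. So a trade equilibrium under the rule is also a trade equilibrium of our game.

The second concerns what remains open. We have not considered mixed strategies. We do not know whether Theorems 2 and 3(i) hold with four or five agents, or whether the proviso $\min_{i\ne j}\nu_i^j<1$ can be removed from Assumption 4.

\appendix
\section{Appendix}
Write $c_j=(x_j,y_j)$. On the convex set of non-negative lists $c_{-i}$ with $\sum_{j\ne i}c_j\le(\bar x,\bar y)$, define
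\[
W_i(c_{-i})=u_i\Big((\bar x,\bar y)-\sum_{j\ne i}c_j\Big)+\sum_{j\ne i:\ \gamma_i^j>0}\gamma_i^ju_j(c_j).
\]
This function is continuous and concave, and $V_i$ is $W_i$ plus the terms with negative weights. Under Assumption 4, the partial derivatives of $W_i$ are non-positive in the interior of its domain. In that case both $W_i$ and $V_i$ are non-increasing in $c_{-i}$.

Theorem 1 rests on three lemmas. The first makes payoffs concave by a power transformation of the price. Transformations of this kind are used for Cournot games by Ewerhart (2014).

\begin{lemma}
Let Assumptions 1-5 hold, and let $a_j,b_j>0$ for all $j\ne i$. Then $v_i$ is quasi-concave on the interval of prices that $i$ can attain.
\end{lemma}

\begin{proof}
Put $\theta=R_x-1\in[-1,1]$, so that $R_y\le1-\theta$. Let $t=(p^\theta-1)/\theta$, or $t=\log p$ if $\theta=0$. Since $t$ increases with $p$, it suffices to show that $v_i$ is concave in $t$. We have
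\[
p^{2\theta}\frac{d^2p}{dt^2}=(1-\theta)p\ge0,\qquad p^{2\theta}\frac{d^2(1/p)}{dt^2}=\frac{1+\theta}{p}\ge0 .
\]
By (\ref{rule}), every coordinate of $c_{-i}$ is convex in $t$. As $W_i$ is concave and non-increasing, $W_i(c_{-i})$ is concave in $t$.

Now let $\gamma_i^j<0$. Write $u=u_j$, $\xi=b_j/p$, and $\eta=pa_j$. Then $0<\xi\le x_j$ and $0<\eta\le y_j$, so
\begin{align*}
p^{2\theta}\frac{d^2u(c_j)}{dt^2}
&=(1+\theta)\xi u_x+(1-\theta)\eta u_y+\xi^2u_{xx}-2\xi\eta u_{xy}+\eta^2u_{yy}\\
&\ge(1+\theta-R_x)\xi u_x+(1-\theta-R_y)\eta u_y\ \ge\ 0 .
\end{align*}
Hence $\gamma_i^ju_j(c_j)$ is concave in $t$ as well.
\end{proof}

The second lemma provides an equilibrium with a thick market.

\begin{lemma}
Under Assumptions 1-5, there is an equilibrium with an open market in which $a_i=x_i^0$ or $b_i=y_i^0$ for each $i$.
\end{lemma}

\begin{proof}
Parametrize these orders by $s_i\in[-1,1]$:
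\[
a_i=x_i^0\min\{1,1-s_i\},\qquad b_i=y_i^0\min\{1,1+s_i\}.
\]
Restrict each $s_i$ to $[-1+\epsilon,1-\epsilon]$, where $0<\epsilon<1$. Then all allocations are interior, payoffs are continuous, and the price increases with $s_i$. By Lemma 1, the payoff of $i$ is quasi-concave in $s_i$. A game on compact intervals whose payoffs are continuous, and quasi-concave in the player's own strategy, has a pure equilibrium (Debreu, 1952). Take such equilibria along a sequence $\epsilon\to0$ on which they converge to some $\hat s$.

Suppose that $B=0$ at $\hat s$. Then $s_i\to-1$ for all $i$, and $p\to0$. Eventually every agent can raise the price, so $h_i\le0$ for all $i$. Along a subsequence, a fixed agent $j$ has $\tau_j\ge1/n$. Choose $i\ne j$ with $\nu_i^j<1$. By (\ref{h}) and Assumption 4,
\[
h_i\ge\frac{(1-\nu_i^j)\alpha_i}{n}-2p\max_k\beta_k .
\]
Eventually $y_k\ge y_k^0/2$ for all $k$. By concavity,
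\[
\beta_k\le\frac{u_k(x_k,y_k)-u_k(x_k,0)}{y_k},\qquad
\alpha_i\ge\min_{y_i^0/2\le y\le\bar y}\frac{\partial u_i}{\partial x}(\bar x,y)>0 .
\]
So the $\beta_k$ are bounded and $\alpha_i$ is bounded away from zero. Thus $h_i>0$ eventually, a contradiction. Exchanging the commodities excludes $A=0$. The market is therefore open at $\hat s$. Let $\hat p$ be its price.

For each fixed $s_i\in(-1,1)$, the equilibrium inequality passes to the limit. Hence $v_i(p)\le v_i(\hat p)$ whenever
\[
\frac{B_{-i}}{A_{-i}+x_i^0}<p<\frac{B_{-i}+y_i^0}{A_{-i}},
\]
where the upper limit is infinite if $A_{-i}=0$. Every order in $S_i$ that keeps the market open gives a price in the closure of this interval. By continuity, no such order is profitable.

Agent $i$ can close the market only if $A_{-i}=0$ or $B_{-i}=0$. In the first case, as $p\to\infty$, the bundle of each $j\ne i$ tends to $(x_j^0,y_j^0-b_j)\le w_j$. Since $V_i$ is non-increasing in $c_{-i}$, we obtain $V_i(w)\le\lim_{p\to\infty}v_i(p)\le v_i(\hat p)$. The second case is symmetric.
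\end{proof}

The third lemma turns the first-order conditions into the bound.

\begin{lemma}
Let Assumptions 1-3 hold. Consider a profile at which $a_i,b_i>0$, $h_i=0$, and $\alpha_i^j,\beta_i^j\ge0$ for all $i\ne j$. If $\delta\in[0,1)$ and $1-\delta\le\tau_j/\sigma_j\le1/(1-\delta)$ for all $j$, then $\delta\ge2\kappa/(1+\kappa)$, where $\kappa$ is evaluated at the resulting allocation.
\end{lemma}

\begin{proof}
Put $d_j=\alpha_j-p\beta_j$ and choose $i$ to maximize $|d_i|$. Let $\tilde\alpha$ and $\tilde\beta$ be the averages of $\alpha_i^j$ and $\beta_i^j$ over $j\ne i$, with weights $\sigma_j/(1-\sigma_i)$. Since $h_i=0$, we have $(1-\delta)\tilde\alpha\le p\tilde\beta\le\tilde\alpha/(1-\delta)$. Therefore
\[
|\tilde\alpha-p\tilde\beta|\le\frac{\delta}{2-\delta}(\tilde\alpha+p\tilde\beta)
\le\frac{\delta}{2-\delta}(1+\bar\gamma)\max_j(\alpha_j+p\beta_j).
\]
On the other hand,
\[
|\tilde\alpha-p\tilde\beta|=\Big|d_i-\sum_{j\ne i}\frac{\sigma_j}{1-\sigma_i}\gamma_i^jd_j\Big|\ge(1-\bar\gamma)\max_j|d_j| .
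\]
Together these give $\kappa\le\delta/(2-\delta)$, which is the claim.
\end{proof}

\begin{proof}[Proof of Theorem 1]
Take the equilibrium of Lemma 2 and suppose that $T<1$. The allocation is interior, so nobody is a full seller or a full buyer. Thus $a_j,b_j>0$ for all $j$, and $h_j=0$ by (\ref{foc}). If $a_j=x_j^0$, then $\tau_j/\sigma_j=x_j/x_j^0$. If $b_j=y_j^0$, then $\sigma_j/\tau_j=y_j/y_j^0$. In both cases $1-T\le\tau_j/\sigma_j\le1/(1-T)$. Lemma 3 with $\delta=T$ gives (\ref{bound}). Finally, if $T=0$, then (\ref{bound}) gives $D=0$ at $w$, so there are no gains from trade.
\end{proof}

For the negative results we must rule out every pattern of wash sales. The next lemma does so for agents who are sufficiently eager to trade.

\begin{lemma}
Let $q=\min_i\min\{x_i^0,y_i^0\}/\max\{\bar x,\bar y\}$. Let $I^1$ and $I^2$ be disjoint sets, each with at least two agents, whose members have independent preferences and positive marginal utilities that are continuous up to the boundary. Suppose that, at all allocations, $\alpha_j/\beta_j<q^2$ for $j\in I^1$ and $\beta_j/\alpha_j<q^2$ for $j\in I^2$. Then, in every equilibrium with an open market, the agents in $I^1$ are full sellers and those in $I^2$ are full buyers.
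\end{lemma}

\begin{proof}
Note that $q\le\frac14$, and that $h_j=(1-\tau_j)\alpha_j-p(1-\sigma_j)\beta_j$ for these agents. Some $j\in I^2$ has $\tau_j\le\frac12$. If he is a full buyer, then $p\ge y_j^0/\bar x\ge q$. If not, then $h_j\le0$, and so $p\ge1/(2q^2)\ge q$.

Consequently, every $j\in I^1$ with $1-\sigma_j\ge q$ has $h_j\le\alpha_j-q^2\beta_j<0$ and is a full seller. This applies to a member of $I^1$ with $\sigma_j\le\frac12$. His share is then at least $q$, so it applies to all the other members too. The argument for $I^2$ is symmetric.
\end{proof}

\begin{proof}[Proof of Theorems 2 and 3]
Relabel the agents other than 1 so that $x_2^0\ge x_j^0$ for $j\ge2$ and $y_3^0\ge y_j^0$ for $j\ge3$. Put
\[
I^1=\{2,4\},\quad I^2=\{3\}\cup\{5,\dots,n-1\},\quad A_0=\sum_{j\in I^1}x_j^0,\quad B_0=\sum_{j\in I^2}y_j^0 .
\]
Then $x_n^0\le A_0$ and $y_n^0\le B_0$. The utilities in $I^1\cup I^2$ will satisfy Lemma 4. We may therefore restrict attention to profiles in which the agents in $I^1$ are full sellers and those in $I^2$ are full buyers. Whatever agents 1 and $n$ do, the price then lies in
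\[
J=[p_-,p_+]=[B_0/\bar x,\ \bar y/A_0].
\]

\textit{Step 1: agent $n$.} Let $u_n=rx+y$, with $r>0$ to be chosen. In case $s$, agent 1 is a full seller and $(A_{-n},B_{-n})=(A_0+x_1^0,B_0)$. In case $b$, he is a full buyer and $(A_{-n},B_{-n})=(A_0,B_0+y_1^0)$. In both cases
\[
v_n(p)=\text{const}-rB_{-n}/p-A_{-n}p .
\]
All optimal orders of agent $n$ thus give the same price, namely the attainable price nearest to $\sqrt{rB_{-n}/A_{-n}}$. Call it $p_s$ in case $s$ and $p_b$ in case $b$. Let $K_s$ and $K_b$ be the sets of $r$ for which the square root is itself attainable. Each is a compact interval containing the corresponding ratio $B_{-n}/A_{-n}$, and this ratio is smaller in case $s$.

We claim that $r$ and some $\Lambda>1$ can be chosen so that the following holds for every optimal order of agent $n$. If agent 1 switches to the opposite full order, the new price is
\begin{equation}\label{switch}
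\begin{aligned}
&\text{at least }\Lambda\max\{p_s,p_b\}&&\text{in case }s,\\
&\text{at most }\min\{p_s,p_b\}/\Lambda&&\text{in case }b.
\end{aligned}
\end{equation}

If $K_s$ and $K_b$ meet, take $r$ in both. The switch multiplies the price in case $s$, and divides it in case $b$, by
\begin{align*}
\Big(1+\frac{x_1^0}{A_0+a_n}\Big)\Big(1+\frac{y_1^0}{B_0+b_n}\Big)
&\ge\Big(1+\frac{x_1^0}{2A_0}\Big)\Big(1+\frac{y_1^0}{2B_0}\Big)\\
&>\sqrt{\Big(1+\frac{x_1^0}{A_0}\Big)\Big(1+\frac{y_1^0}{B_0}\Big)}=\frac{p_b}{p_s}>1 .
\end{align*}
This gives (\ref{switch}). If they do not meet, then $K_s$ lies to the left of $K_b$, and we take $r$ strictly between them. Agent $n$ is then a full buyer in case $s$ and a full seller in case $b$. The switch gives the price $(B_0+y_1^0+y_n^0)/A_0$ in case $s$ and the price $B_0/(A_0+x_1^0+x_n^0)$ in case $b$. The first exceeds both $p_s$ and $p_b$, and the second is below both. The claim follows.

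\textit{Step 2: the agents in $I^1\cup I^2$.} For Theorem 2 let $\rho_x=\rho_y=0$. For Theorem 3 take any $\rho_x,\rho_y\ge0$ with $\rho_x+\rho_y>2$. Choose $f$ and $g$ with
\begin{align*}
f'(x)&=(x-x_3^0)^{-\rho_x}\quad\text{for }x\ge x_*=x_3^0+y_3^0/p_+,\\
g'(y)&=(y-y_2^0)^{-\rho_y}\quad\text{for }y\ge y_*=y_2^0+x_2^0p_- .
\end{align*}
Extend them to $[0,x_*]$ and $[0,y_*]$ by their second-order Taylor polynomials at $x_*$ and $y_*$. They are concave and twice continuously differentiable, with positive derivatives, and they are linear for Theorem 2. Set
\[
u_2=\mu x+g(y),\qquad u_4=\mu x+y,\qquad u_3=f(x)+\mu y,
\]
and $u_j=x+\mu y$ for the other $j\in I^2$. Take $\mu>0$ small enough for Lemma 4 to apply. There are then gains from trade.

\textit{Step 3: the weights.} Let $\gamma_1^2$ and $\gamma_1^3$ be positive for Theorem 2 and negative for Theorem 3. On $J$, the social part of the payoff of agent 1 is
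\[
\varphi(p)=\gamma_1^2\,g(y_2^0+x_2^0p)+\gamma_1^3\,f(x_3^0+y_3^0/p).
\]
With $k_2=\gamma_1^2(x_2^0)^{1-\rho_y}$ and $k_3=\gamma_1^3(y_3^0)^{1-\rho_x}$,
\[
\varphi'(p)=p^{-\rho_y}\left(k_2-k_3\,p^{\rho_x+\rho_y-2}\right).
\]
For both theorems $k_3(\rho_x+\rho_y-2)<0$, so the bracket has a positive derivative. Hence $\varphi''>0$ wherever $\varphi'=0$. Choose the weights, below one in absolute value, so that
\[
\frac{k_2}{k_3}=\int_{p_s}^{p_b}p^{\rho_x-2}\,dp\Big/\int_{p_s}^{p_b}p^{-\rho_y}\,dp ,
\]
or so that $\varphi'(p_s)=0$ if $p_s=p_b$. Then $\varphi(p_s)=\varphi(p_b)$, and $\varphi'$ vanishes between these prices. On $J$, therefore, $\varphi$ is strictly decreasing below $\min\{p_s,p_b\}$ and strictly increasing above $\max\{p_s,p_b\}$. By (\ref{switch}), the switch raises $\varphi$ by at least some $\Delta>0$, in both cases and for every optimal order of agent $n$.

\textit{Step 4: agent 1.} Let $u_1=\delta(x+y)$ with $\delta>0$, so that
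\[
v_1(p)=\text{const}+\varphi(p)-\delta(A_{-1}p+B_{-1}/p).
\]
As $\delta\to0$, the last term and its first two derivatives tend to zero, uniformly over $p\in J$ and over the orders of agent $n$. The continuous function $\max\{|\varphi'|,\varphi''\}$ has a positive minimum on $J$. So, for small $\delta$, we have $v_1'\ne0$ or $v_1''>0$ at every point of $J$. In equilibrium, then, agent 1 cannot be able to move the price in both directions. He is a full seller or a full buyer, and we are in case $s$ or case $b$. But the switch raises his payoff by at least $\Delta-O(\delta)>0$. Hence no equilibrium has an open market. This proves Theorems 2 and 3(i).

\textit{Step 5: curvature.} Let $w_2=(1,\epsilon)$, $w_3=(\epsilon,1)$, and $w_j=(1,1)$ for all other $j$, where $0<\epsilon\le1$. Then $p_-\ge2/n$ and $p_+\le n/2$. The ratio $y|g''(y)|/g'(y)$ is non-decreasing below $y_*$ and non-increasing above it. Its maximum is
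\[
\rho_y\Big(1+\frac{y_2^0}{x_2^0p_-}\Big)\le\rho_y\Big(1+\frac{n\epsilon}2\Big).
\]
Likewise, $x|f''(x)|/f'(x)\le\rho_x(1+n\epsilon/2)$. Given $R_x+R_y>2$, set $(\rho_x,\rho_y)=(R_x,R_y)/(1+n\epsilon/2)$, with $\epsilon$ so small that $\rho_x+\rho_y>2$. This proves Theorem 3(ii).
\end{proof}

It remains to treat markets with two or three agents.

\begin{proof}[Proof of Theorem 4]
Define a linear map $M:\mathbb R^{2n}\to\mathbb R^n$ by
\[
M_i(\xi,\eta)=\sum_{j\ne i}(\xi_j\alpha_i^j-\eta_j\beta_i^j),
\]
with the marginal utilities evaluated at $w$. We first show that $0$ is an interior point of the convex set $M(\mathbb R^{2n}_{++})$. Otherwise, separation gives a vector $\pi\ne0$ with
\[
\sum_{i\ne j}\pi_i\alpha_i^j\ \ge\ 0\ \ge\ \sum_{i\ne j}\pi_i\beta_i^j\qquad\text{for all }j .
\]
Suppose that $\pi$ has at most one negative entry, and choose $j$ with $\pi_i\ge0$ for all $i\ne j$. The second inequality forces $\pi_i=0$ for $i\ne j$, so $\pi_j\ne0$. For $k\ne j$ we then get $\pi_j\alpha_j^k\ge0\ge\pi_j\beta_j^k$, which is impossible. So $\pi$ has at least two negative entries and, symmetrically, at least two positive ones. This contradicts $n\le3$.

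Hence $M$ is onto, and $M(\xi^*,\eta^*)=0$ for some strictly positive $(\xi^*,\eta^*)$. For $(\xi,\eta)$ near this point, put $p=\sum_j\eta_j/\sum_j\xi_j$. For $\epsilon$ near zero, define $F(\xi,\eta,\epsilon)$ in the same way as $M(\xi,\eta)$, but with the marginal utilities evaluated at the bundles
\[
w_j+\epsilon\,(\xi_j-\eta_j/p,\ \eta_j-p\xi_j).
\]
The map $F$ is continuously differentiable, and it equals $M$ when $\epsilon=0$. By the Implicit Function Theorem, $F=0$ has solutions $(\xi,\eta)$ that tend to $(\xi^*,\eta^*)$ as $\epsilon\to0$. For small $\epsilon>0$, consider the orders
\[
(a_j,b_j)=\epsilon(\tilde a_j,\tilde b_j),\qquad \tilde a_j=\eta_j/p,\quad \tilde b_j=p\xi_j .
\]
They generate the price $p$ and the bundles above, and $Ah_i=\epsilon F_i=0$ for all $i$.

We check that they form an equilibrium. No agent can close the market. If $i$ moves the price to $p'$, the net trade of each $j\ne i$ is $\epsilon(\tilde b_j/p'-\tilde a_j,\ p'\tilde a_j-\tilde b_j)$. The concave function $W_i$ has strictly negative partial derivatives at $w$. Each term of $V_i$ with a negative weight exceeds its value at $w$ by at most $O(\epsilon)$, because $c_j\ge w_j-\epsilon(\tilde a_j,\tilde b_j)$. So there are $C_1,C_2>0$, independent of $\epsilon$, such that
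\[
v_i(p')-V_i(w)\le\epsilon\big(C_1-C_2(p'+1/p')\big),\qquad v_i(p)-V_i(w)\ge-C_1\epsilon .
\]
Thus $p$ and all profitable prices lie in a compact interval $Q\subset(0,\infty)$ that does not depend on $\epsilon$. Uniformly on $Q$,
\[
\frac1\epsilon\,\frac{d^2v_i(p')}{d(\log p')^2}=-\sum_{j\ne i}\Big(\frac{\tilde b_j}{p'}\alpha_i^j+p'\tilde a_j\beta_i^j\Big)+O(\epsilon),
\]
with the marginal utilities evaluated at $w$. This is negative for small $\epsilon$. Since $v_i'(p)=0$, no deviation is profitable.

If the resulting allocation were $w$, we would have $\tau_j=\sigma_j$ for all $j$. Lemma 3 with $\delta=0$ would then give $D=0$ at $w$, contrary to the existence of gains from trade.
\end{proof}

\end{document}
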